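\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\sd}[1]{^{\langle #1\rangle}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{Decay Rates of Strain Gradient Timoshenko Micro-cantilevers under a Single Piezoelectric Boundary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the strain gradient Timoshenko micro-cantilever whose piezoelectric voltage is proportional to the angular velocity of its tip. Mehrvarz, Salarieh, Alasty and Vatankhah stated that this closed loop is asymptotically stable. When the third-order coupling coefficient is nonzero, that statement is shown to hold for almost all parameters, but not for all. For the stable beams, exponential stability is characterized completely: the coupling coefficient must be nonzero, and the ratio $\theta$ of the two high-frequency wave numbers must be an odd integer, with an explicit set of lengths excluded when $\theta=1$. For stable beams with nonzero coupling and $\theta$ not an odd integer, the optimal energy decay rate of smooth solutions is $t^{-2}$ if $\theta>1$ or $\theta$ is rational. If $\theta<1$ is irrational, no rate better than $t^{-1}$ holds. If such a $\theta$ is of Roth type, for example algebraic, and one further explicit coefficient is nonzero, the rate is $t^{-1+o(1)}$ for almost every stable length.
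\end{abstract}

\section{Introduction}
The stiffness of a micro-beam depends on its size in a way that classical elasticity does not capture. Strain gradient theory accounts for this effect. In its Timoshenko version \cite{wang}, the deflection and the rotation satisfy two coupled equations of fourth order.

Boundary control of strain gradient beams has been studied mostly in the Euler--Bernoulli case, where asymptotic stabilization \cite{vat13}, exponential stabilization \cite{eda} and exact controllability \cite{zhang} are available. Boundary feedback for the Timoshenko version was considered in \cite{vat14}. The work closest to the present one is \cite{src}, where the only input is the voltage of a piezoelectric layer. Its main result, Theorem 5, asserts asymptotic stability and gives no rate. The proof invokes LaSalle's principle without determining the invariant set. To my knowledge, no decay rate has been established for this closed loop.

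More is known for the classical Timoshenko beam, which is of second order. With one boundary damper, its decay depends on whether the two wave speeds agree \cite{bassam,akil1}. Arithmetic conditions on the speeds occur for coupled wave equations \cite{akil2} and for piezoelectric beams with magnetic effects \cite{morris}. These results do not cover the fourth-order system, in which the equations are coupled through third derivatives and through the boundary conditions.

In this paper the decay of the closed loop of \cite{src} is described in terms of the wave-number ratio $\theta$ and the third-order coupling coefficient $\beta$, both defined in \eqref{par}. For $\beta\ne0$, asymptotic stability holds for almost all parameters, but it fails for a dense set of values $\theta\in(0,1)$. For an asymptotically stable beam with $\beta\neq0$, the worst-case energy of smooth solutions behaves as follows, where $\Xi$ and $\nu$ are the explicit constants in \eqref{xinu}.
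\begin{center}
\begin{tabular}{ll}
\hline
Parameters & Energy decay\\ \hline
$\theta=3,5,7,\dots$, or $\theta=1$ and $\Xi\ne0$ & exponential\\
$\theta=1$ and $\Xi=0$ & not exponential\\
$\theta>1$ or $\theta$ rational, $\theta$ not an odd integer & exactly of order $t^{-2}$\\
$\theta<1$ irrational & not $o(t^{-1})$\\
$\theta<1$ of Roth type, $\nu\ne0$, almost every length & $t^{-1+o(1)}$\\ \hline
\end{tabular}
\end{center}
For $\beta=0$ the decay is never exponential.

The model is recalled in the second section. The third section reduces the problem to resolvent estimates, which are derived in the fourth. The stability results, Theorems \ref{hidden} and \ref{main}, are proved in the fifth section, and the last section lists the cases left open.

\section{Dynamics Model}
Let $v$ be the deflection and $\alpha$ the rotation of a beam of length $L$. The inertia coefficients $A,B$ and the stiffness coefficients $C,D,E,F,G$ of \cite{src} are treated as arbitrary positive constants. With $a=E+F$, $b=E-2F$ and $d=D+E+4F$, the equations are
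\begin{equation}\label{pde}
\begin{aligned}
Av_{tt}+av_{xxxx}+b\alpha_{xxx}-G(v_{xx}-\alpha_x)&=0,\\
B\alpha_{tt}+C\alpha_{xxxx}-bv_{xxx}-d\alpha_{xx}-G(v_x-\alpha)&=0.
\end{aligned}
\end{equation}
At $x=0$ one has $v=v_x=\alpha=\alpha_x=0$, and at $x=L$
\[
av_{xx}+b\alpha_x=\alpha_{xx}=av_{xxx}+b\alpha_{xx}-G(v_x-\alpha)=0,\qquad
C\alpha_{xxx}-bv_{xx}-d\alpha_x=Hu .
\]
The voltage is $u(t)=k_u\alpha_t(L,t)$, with the dissipative sign $Hk_u>0$.

The following parameters are used throughout:
\begin{equation}\label{par}
\theta=\Big(\frac{aB}{AC}\Big)^{1/4},\quad \beta=\frac b{\sqrt{aC}},\quad \delta=\frac dC,\quad g=\frac Ga,\quad \rho=\sqrt{\frac aC},\quad \kappa=\frac{Hk_u}{C}\sqrt{\frac aA},
\end{equation}
\begin{equation}\label{xinu}
\Xi=\beta^2-(\delta-g)\sin^2\frac{\beta L}4,\qquad
\nu=\frac14\Big(\theta g-\frac\delta\theta-\frac{\theta\beta^2}{1-\theta^2}\Big)\quad(\theta\ne1).
\end{equation}
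Put $w=(\sqrt a\,v,\sqrt C\,\alpha)$, take $\sqrt{a/A}\,t$ as the new time, and let $M=\operatorname{diag}(1,\theta^4)$. The closed loop becomes
\begin{equation}\label{loop}
Mw_{tt}+\cL w=0,\qquad w(0)=w'(0)=0,\qquad m(w)=0,\quad s_1(w)=0,\quad s_2(w)=\kappa\,\partial_tw_2(L).
\end{equation}
Here a prime denotes $\partial_x$, and
\begin{align*}
\cL w&=\big(w_1''''+\beta w_2'''-g(w_1''-\rho w_2'),\ \ w_2''''-\beta w_1'''-\delta w_2''-g\rho(w_1'-\rho w_2)\big),\\
m(w)&=\big(w_1''+\beta w_2',\ \ w_2''\big)\big|_{x=L},\\
s(w)&=\big(w_1'''+\beta w_2''-g(w_1'-\rho w_2),\ \ w_2'''-\beta w_1''-\delta w_2'\big)\big|_{x=L}.
\end{align*}

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2$, and let $V=\{w\in H^2(0,L;\mathbb C^2):w(0)=w'(0)=0\}$. Twice the potential energy is given by the Hermitian form
\[
Q(w,w)=\int_0^L\big(|w''|^2+2\beta\re(w_1''\bar w_2')+\delta|w_2'|^2+g|w_1'-\rho w_2|^2\big)dx .
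\]
Since $ad-b^2=(E+F)D+9EF>0$, one has $\delta>\beta^2$, so $Q$ is coercive on $V$. Integration by parts gives
\begin{equation}\label{green}
Q(w,\chi)=(\cL w,\chi)+m(w)\cdot\bar\chi'(L)-s(w)\cdot\bar\chi(L),\qquad w\in H^4\cap V,\ \chi\in V .
\end{equation}

Constants implied by $O$, $\lesssim$ and $\asymp$ may depend on the parameters of the closed loop. They do not depend on the frequency, the time or the functions being estimated.

\section{Controller Analysis}
\subsection{Boundary control}
The state space is $V\times L^2(0,L;\mathbb C^2)$ with $\|(w,z)\|^2=Q(w,w)+(Mz,z)$, which is twice the energy. System \eqref{loop} reads $X_t=\cA X$, where
\[
\cA(w,z)=(z,-M^{-1}\cL w),\qquad
D(\cA)=\{(w,z)\in(H^4\cap V)\times V:\ m(w)=0,\ s(w)=(0,\kappa z_2(L))\}.
\]
A \emph{mode} of frequency $\omega>0$ is a nonzero real $w\in H^4\cap V$ with $\cL w=\omega^2Mw$ and $m(w)=s(w)=0$. It is called \emph{hidden} if $w_2(L)=0$. This notion does not involve the gain. The well-posedness part of the first theorem is stated in \cite{src}.

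\begin{theorem}\label{wp}
The operator $\cA$ generates a contraction semigroup and has a compact inverse. All solutions tend to zero if and only if there is no hidden mode. In that case $\cA$ has no spectrum on $i\mathbb R$.
\end{theorem}
\begin{proof}
By \eqref{green}, for $X=(w,z)\in D(\cA)$,
\begin{equation}\label{diss}
\re\langle\cA X,X\rangle=-\kappa|z_2(L)|^2 .
\end{equation}
The equation $\cA(w,z)=(y,\tilde y)$ amounts to $z=y$ and $Q(w,\chi)=-(M\tilde y,\chi)-\kappa y_2(L)\bar\chi_2(L)$ for all $\chi\in V$. It has a unique solution $w\in V$. The differential equations give first $w''''\in H^{-1}$, so $w\in H^3$, and then $w\in H^4$. Thus $\cA^{-1}$ exists and is compact, and the Lumer--Phillips theorem applies.

By \eqref{diss}, an eigenvector for an eigenvalue $i\omega$ has the form $(w,i\omega w)$ with $w_2(L)=0$. The real or imaginary part of $w$ is then a hidden mode. Conversely, a hidden mode gives a solution $w\cos\omega t$ of constant energy. Finally, a contraction semigroup whose generator has no imaginary spectrum tends strongly to zero \cite{ab}.
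\end{proof}

\subsection{Resolvent estimates}
When there is no hidden mode, put
\[
N(\omega)=\|(i\omega-\cA)^{-1}\|=N(-\omega),\qquad \Phi(t)=\|e^{t\cA}\cA^{-1}\|^2 .
\]
Thus $\Phi(t)$ is twice the largest energy at time $t$ among solutions with $\|\cA X(0)\|\le1$. Two facts about contraction semigroups on Hilbert spaces with no imaginary spectrum are used. Exponential stability is equivalent to boundedness of $N$ \cite{pruss}. For $p>0$, the bound $N(\omega)=O(|\omega|^p)$ as $|\omega|\to\infty$ is equivalent to $\Phi(t)=O(t^{-2/p})$ \cite{bt}.

A function $w\in H^4\cap V$ is called \emph{admissible} if $m(w)=0$ and $s_1(w)=0$. For such $w$ let
\[
\cR(w)=\omega^{-1}\|\cL w-\omega^2Mw\|+\omega^{-1}|s_2(w)|+|w_2(L)| .
\]
The next theorem adapts the non-uniform Hautus test of \cite{chill}, and standard converse estimates, to this setting.

\begin{theorem}\label{tools}
Suppose that there is no hidden mode, and let $\omega\ge1$.

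(a) If $\Gamma\ge1$ and $\|w\|\le\Gamma\cR(w)$ for all admissible $w$, then $N(\omega)\lesssim\Gamma^2$.

(b) If $w$ is a mode of frequency $\omega$, then $N(\omega)\gtrsim\|w\|^2/|w_2(L)|^2$.

(c) If $t\ge1$ and $N(\omega)>2t$, then $\Phi(t)\ge(2\omega+1)^{-2}$.
\end{theorem}
\begin{proof}
Write $(i\omega-\cA)X=Y$.

(a) Let $X=(w,z)$ and $Y=(y,\tilde y)$. Then $z=i\omega w-y$ and $M^{-1}\cL w-\omega^2w=\tilde y+i\omega y$. Let $K=M^{-1}\cL$ on $\{w\in H^4\cap V:m(w)=s(w)=0\}$. This is the positive self-adjoint operator of the form $Q$ for the inner product $(M\cdot,\cdot)$. The function $\psi=-i\omega(K+\omega^2)^{-1}y$ satisfies
\[
(K-\omega^2)\psi-i\omega y=-2i\omega K(K+\omega^2)^{-1}y .
\]
By the spectral theorem, the right side has norm $\lesssim\|y\|_V$, and $\omega\|\psi\|_V\lesssim\|y\|_V$. Hence $w-\psi$ is admissible and $\omega\cR(w-\psi)\lesssim\|Y\|+|z_2(L)|$. It follows that
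\[
\omega\|w\|+\|z\|\lesssim\Gamma\big(\|Y\|+|z_2(L)|\big).
\]
Formula \eqref{green} with $\chi=w$ gives $Q(w,w)\lesssim\omega\|w\|\|z\|+(\|Y\|+|z_2(L)|)\|w\|_V$, so $\|X\|$ obeys the same bound. By \eqref{diss}, $\kappa|z_2(L)|^2\le\|X\|\|Y\|$. Therefore $\|X\|\lesssim\Gamma^2\|Y\|$.

(b) More generally, let $w\in H^4\cap V$ be real with $\cL w=\omega^2Mw$ and $s(w)=0$. Take $Y=(0,w)$. Then $X=(\psi,i\omega\psi)$ with $\cL\psi-\omega^2M\psi=Mw$. Two applications of \eqref{green}, together with \eqref{diss}, give
\begin{equation}\label{dual}
(Mw,w)=s_2(\psi)w_2(L)+m(w)\cdot\psi'(L),\qquad |s_2(\psi)|^2\le\kappa N(\omega)(Mw,w).
\end{equation}
For a mode, $m(w)=0$, and (b) follows.

(c) Choose $X$ with $\|X\|=1$ and $\|Y\|\le1/(2t)$. Integrating the derivative of $e^{-i\omega t}e^{t\cA}X$ gives
$1\le\|e^{t\cA}X\|+t\|Y\|\le\Phi(t)^{1/2}(\omega+\frac12)+\frac12$.
\end{proof}

\section{High-Frequency Analysis}
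In this section $\omega=k^2$ with $k$ large, and
\[
h=1/k,\qquad \sigma_n=(n+\tfrac12)\pi,\qquad \|w\|_k=\max_{0\le l\le3}\ \sup_{[0,L]}|h^lw^{(l)}| .
\]
A scalar computation is needed first. Let
\begin{equation}\label{scalar}
y=P\cos\lambda x+R\sin\lambda x+Se^{-\lambda x}+Te^{-\lambda(L-x)},\qquad \phi=\lambda L,\quad \zeta=R-P,\quad y\sd l=\lambda^{-l}y^{(l)},
\end{equation}
and omit the terms containing $e^{-\lambda L}$ from the boundary values. The conditions $y\sd1(0)=y\sd3(L)=0$ then mean $S=R$ and $T=R\cos\phi-P\sin\phi$. Under these two conditions, $y(0)=P+R$ and
\begin{equation}\label{table}
\begin{aligned}
y(L)&=\zeta\sin\phi+y(0)\cos\phi,&\qquad y\sd1(L)&=y(L)+y\sd2(L),\\
y\sd2(L)&=\zeta\cos\phi-y(0)\sin\phi,& y\sd3(0)&=-\zeta-y(0).
\end{aligned}
\end{equation}
In particular, the four numbers $y(0),y\sd1(0),y\sd3(L),\zeta$ determine $P,R,S,T$, with bounds uniform in $\phi$.

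\subsection{Different wave numbers}
Let $\theta\ne1$. The function $e^{krx}\xi$ solves $\cL w=k^4Mw$ exactly when $\xi$ is in the kernel of
\[
\begin{pmatrix}r^4-gh^2r^2-1&hr(\beta r^2+g\rho h^2)\\ -hr(\beta r^2+g\rho h^2)&r^4-\delta h^2r^2+g\rho^2h^4-\theta^4\end{pmatrix}.
\]
The determinant is a real polynomial in $r^2$ and $h^2$, with simple roots $r^2=\pm1,\pm\theta^2$ at $h=0$. For small $h$ its roots are therefore $r=\pm ip_j,\pm q_j$, $j=1,2$. Here $p_j,q_j$ are real, even, analytic functions of $h$, with $p_1(0)=q_1(0)=1$ and $p_2(0)=q_2(0)=\theta$. Substitution gives
\[
p_1=1+\frac{h^2}4\Big(\frac{\beta^2}{1-\theta^4}-g\Big)+O(h^4),\qquad
p_2=\theta-\frac{h^2}4\Big(\frac\delta\theta+\frac{\beta^2\theta^3}{1-\theta^4}\Big)+O(h^4),
\]
so that $p_2/p_1=\theta+\nu h^2+O(h^4)$.

Put $\phi_j=kLp_j$. The phase $\phi_1$ is increasing for large $k$. Write $\phi_1=\sigma_n+\varepsilon$ with $|\varepsilon|\le\pi/2$, so that $n\asymp k$. Since $h^2\phi_1=L^2p_1^2/\phi_1=L^2/\sigma_n+O(n^{-2})$,
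\begin{equation}\label{phase}
\phi_2=x_n+O(|\varepsilon|+n^{-2}),\qquad x_n:=\theta\sigma_n+\nu L^2/\sigma_n .
\end{equation}
The decay rate will be governed by the sequence
\begin{equation}\label{Delta}
\Delta_n=\theta^2-(-1)^n\sin x_n .
\end{equation}

For the four roots with index $j$, normalize $\xi_j=1$. The other component of $\xi$ is then odd and analytic in $h$. For $j=1$ it is
\begin{equation}\label{vec}
\xi_2=\frac{\beta hr^3}{1-\theta^4}+O(h^3).
\end{equation}
Every solution of $\cL w=k^4Mw$ is a sum of two parts, one for each $j$. The $j$th part is determined by its $j$th component
\[
P_j\cos kp_jx+R_j\sin kp_jx+S_je^{-kq_jx}+T_je^{-kq_j(L-x)} .
\]
Real coefficients give real solutions, and $\|w\|_k$ is bounded by a constant times the largest coefficient. Define $\ell_\pm(w)$ by
\begin{equation}\label{ell}
\ell_+=\theta^{-2}h^2m_2\cos\phi_2+w_2(L)\sin\phi_2,\qquad
\ell_-=-\theta^{-2}h^2m_2\sin\phi_2+w_2(L)\cos\phi_2,
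\end{equation}
and consider the following two groups of functionals on the solution space:
\begin{equation}\label{coord}
w_1(0),\ hw_1'(0),\ h^3s_1,\ R_1-P_1;\qquad\quad w_2(0),\ hw_2'(0),\ h^3s_2,\ \ell_+ .
\end{equation}

\begin{theorem}\label{expand}
Let $\theta\ne1$. For large $k$, the map from the eight coefficients to \eqref{coord} has a uniformly bounded inverse. Let $w^*$ be the solution with $R_1-P_1=1$, and $w^+$ the solution with $\ell_+=1$, the other seven values in \eqref{coord} being zero in each case. Then $\|w^*\|\asymp1$, $h^2m_1(w^+)=O(h)$, $\ell_-(w^+)=O(h)$, and
\begin{align}
U&:=h^2m_1(w^*)=\cos\phi_1+O(h^2),\label{U}\\
W&:=\ell_-(w^*)=\frac{\beta h\,\Delta_n}{\theta^2(1-\theta^4)}+O\big(h|\varepsilon|+h^3\big).\label{W}
\end{align}
The solutions $w^*,w^+$ are real and continuous in $(\theta,k)$. The estimates are uniform for $\theta$ in compact subsets of $(0,\infty)\setminus\{1\}$.
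\end{theorem}
\begin{proof}
Write the functionals \eqref{coord}, $h^2m_1$ and $\ell_-$ as rows acting on the coefficients. Assign $h^2m_1$ to the first group and $\ell_-$ to the second. Omit the exponentially small terms containing $e^{-kq_jL}$, and regard $h,\phi_1,\phi_2$ as independent variables. All entries are then analytic, and periodic in the phases. By the formulas for $m$ and $s$, a row of group $j$ is even in $h$ on the coefficients of index $j$, and odd in $h$ on the other four.

At $h=0$ the matrix of \eqref{coord} is block diagonal. Both blocks are invertible for all phases by \eqref{table}, which identifies $\ell_+$ with $\zeta$ and $\ell_-$ with $y(0)$ in the second block. By compactness, the inverse is uniformly bounded and analytic for small $h$. Restoring the omitted terms thus changes all quantities by exponentially small amounts.

At $h=0$ one has $h^2m_1(w^+)=\ell_-(w^+)=0$, which gives the estimates for $w^+$. Also at $h=0$, the second part of $w^*$ vanishes. Its first part has the coefficients of the function $y$ in \eqref{table} with $\phi=\phi_1$, $y(0)=0$ and $\zeta=1$. This gives $\|w^*\|\asymp1$. The parity of the rows shows that $U$ is even in $h$ and $W$ is odd. Hence \eqref{U} holds, and $W=hW_1(\phi_1,\phi_2)+O(h^3)$ with $W_1$ smooth and periodic.

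It remains to compute $W_1$ at $\phi_1=\sigma_n$. There \eqref{table} gives
\[
y\sd2(L)=0,\qquad y\sd1(L)=(-1)^n,\qquad y\sd3(0)=-1 .
\]
By \eqref{vec}, the boundary values of $w_2^*$ and its scaled derivatives are, to first order in $h$, those of $h(\beta_*y\sd3+\eta)$. Here $\beta_*=\beta/(1-\theta^4)$, and $\eta$ has the form \eqref{scalar} with wave number $\theta k$ and phase $\phi_2$. Since $y\sd4=y$, the conditions $w_2(0)=hw_2'(0)=h^3s_2=0$ read
\[
\beta_*y\sd3(0)+\eta(0)=0,\qquad \beta_*y(0)+\theta\eta\sd1(0)=0,\qquad (\beta_*-\beta)y\sd2(L)+\theta^3\eta\sd3(L)=0 .
\]
Thus $\eta(0)=\beta_*$ and $\eta\sd1(0)=\eta\sd3(L)=0$. By \eqref{table}, the contribution of $\eta$ to $W_1$ is $\eta(0)$. That of $\beta_*y\sd3$ is $-\beta_*\theta^{-2}y\sd1(L)\sin\phi_2$. Hence
\[
W_1(\sigma_n,\phi_2)=\beta_*\theta^{-2}\big(\theta^2-(-1)^n\sin\phi_2\big),
\]
and \eqref{W} follows from \eqref{phase}.
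\end{proof}

These expansions give upper and lower bounds for the resolvent.

\begin{theorem}\label{res}
Let $\theta\ne1$ and $\beta\ne0$, and suppose that there is no hidden mode.

(a) There is $c_0>0$ such that $N(k^2)\lesssim n^2\Delta_n^{-2}$ whenever $k$ is large and $|\Delta_n|\ge c_0n^{-2}$.

(b) If $\theta$ is an odd integer, then $N$ is bounded.

(c) Fix $c>0$. For every large $n$ with $|\cos\theta\sigma_n|\ge c$, there is $\omega_n\asymp n^2$ with $N(\omega_n)\gtrsim n^2(|\Delta_n|+n^{-2})^{-2}$.
\end{theorem}
\begin{proof}
Let $w$ be admissible, $f=\cL w-k^4Mw$ and $\cR=\cR(w)$. The vector $Z=(h^lw^{(l)})_{l\le3}$ satisfies a system $Z'=k\mathbf A(h)Z+h^3(0,0,0,f)$. The matrix $\mathbf A(h)$ has eigenvalues $\pm ip_j,\pm q_j$, which are simple at $h=0$, so it is diagonalizable with uniform bounds. Integrate the diagonal equations from $L$ for the eigenvalues $q_j$, and from $0$ for the others. This gives a particular solution $w^p$ with $\|w^p\|_k\lesssim h^3\|f\|\le h\cR$.

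The function $\hat w=w-w^p$ solves the homogeneous equation. Its values $\hat w(0)$, $h\hat w'(0)$, $h^2m(\hat w)$ and $h^3s(\hat w)$ are $O(h\cR)$, and $\hat w_2(L)=O(\cR)$. Hence $|\ell_+(\hat w)|\lesssim\cR$ and $|\ell_-(\hat w)|\lesssim(h+|\cos\phi_2|)\cR$. By Theorem \ref{expand}, for some $\zeta\in\mathbb C$,
\[
\hat w=\zeta w^*+\ell_+(\hat w)w^++w^\flat,\qquad\|w^\flat\|_k\lesssim h\cR .
\]
Taking norms, and applying $h^2m_1$ and $\ell_-$, one obtains
\begin{equation}\label{three}
\|w\|\lesssim|\zeta|+\cR,\qquad|\zeta U|\lesssim h\cR,\qquad|\zeta W|\lesssim(h+|\cos\phi_2|)\cR .
\end{equation}
By \eqref{U}, $|\varepsilon|\lesssim|U|+h^2$. Then \eqref{W} gives $|\Delta_n|\lesssim k|W|+|U|+n^{-2}$. If $|\Delta_n|\ge c_0n^{-2}$ with $c_0$ large, the last term is absorbed, and
\begin{equation}\label{zeta}
|\zeta|\,|\Delta_n|\lesssim(1+k|\cos\phi_2|)\cR .
\end{equation}
Theorem \ref{tools}(a) now proves (a).

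In (b), $|\Delta_n|\ge\theta^2-1\ge8$ and $\cos\theta\sigma_n=0$. If $|U|\ge h$, then $|\zeta|\lesssim\cR$ by \eqref{three}. If $|U|<h$, then $\varepsilon=O(h)$, so $\cos\phi_2=O(h)$ by \eqref{phase}, and $|\zeta|\lesssim\cR$ by \eqref{zeta}. Theorem \ref{tools}(a) applies with bounded $\Gamma$.

For (c), let $k$ range over the interval where $|\varepsilon|\le1/n$. There $|\cos\phi_2|\ge c/2$. Put
\[
w=w^*+\tau w^+,\qquad\tau=\frac{W\sin\phi_2}{\cos\phi_2-\ell_-(w^+)\sin\phi_2}=O(|W|)=O(h).
\]
Then $w\in V$, $s(w)=0$ and $\|w\|\asymp1$. Inverting \eqref{ell} gives $m_2(w)=0$ and $|w_2(L)|\lesssim|W|$. The continuous real function $h^2m_1(w)=\cos\phi_1+O(h^2)$ changes sign on the interval. At a zero, $w$ is a mode and $\varepsilon=O(n^{-2})$. So $|w_2(L)|\lesssim n^{-1}(|\Delta_n|+n^{-2})$ by \eqref{W}, and Theorem \ref{tools}(b) applies.
\end{proof}

\subsection{Equal wave numbers}
When $\theta=1$, the third-order coupling rotates the two components into each other along the beam.

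\begin{theorem}\label{equal}
Let $\theta=1$ and $\beta\ne0$, and suppose that there is no hidden mode. Then $N$ is bounded if and only if $\Xi\ne0$.
\end{theorem}
\begin{proof}
Let $Jw=(w_2,-w_1)$, $\Omega(x)=\exp(\beta(L-x)J/4)$, $e_1=(1,0)$, and
\[
y(x)=\tfrac12\big(\sin kx-\cos kx+e^{-kx}+(\sin kL+\cos kL)e^{-k(L-x)}\big).
\]

\emph{Step 1: shape of solutions.} Let $w\in H^4\cap V$ and $f=\cL w-k^4w$. The operator $\cL$ equals $\partial_x^4+\beta J\partial_x^3$ up to terms of order at most two. Hence $\tilde w=\Omega^{-1}w$ satisfies
\[
\tilde w''''-k^4\tilde w=\Omega^{-1}f+O(k^2\|w\|_k),\qquad \tilde w(0)=\tilde w'(0)=0,\qquad h^3\tilde w'''(L)=h^3s(w)+O(h\|w\|_k).
\]
Convolution with $-\frac14h^3(\sin k|x|+e^{-k|x|})$ gives a particular solution whose norm $\|\cdot\|_k$ is $O(h^3\|f\|+h\|w\|_k)$. The remainder has the form \eqref{scalar} with $\lambda=k$ and coefficients in $\mathbb C^2$. These are determined by $\zeta=R-P$ and the three boundary values above. After the term $h\|w\|_k$ is absorbed, this gives
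\begin{equation}\label{shape}
\|w-y\Omega\zeta\|_k\lesssim e_k:=h|\zeta|+h^3\big(\|f\|+|s(w)|\big).
\end{equation}
Moreover $\|y\Omega\zeta\|\asymp\|y\Omega\zeta\|_k\asymp|\zeta|$, and
\begin{equation}\label{tip}
w(L)=\zeta\sin kL+O(e_k),\qquad h^2m(w)=\zeta\cos kL+O(e_k).
\end{equation}

\emph{Step 2: the multiplier $Jw$.} The definition of $Q$ gives, for $w\in V$,
\[
\re Q(w,Jw)=\frac\beta2\big(|w_2'(L)|^2-|w_1'(L)|^2\big)+(g-\delta)\re\int_0^Lw_1'\bar w_2'\,dx+O(\|w\|\|w\|_{H^1}).
\]
Suppose that, along a sequence $k\to\infty$, one has $\cos kL\to0$ and $\|w-y\Omega e_1\|_k\to0$. Then $|hy'(L)|\to1$, and $(hy')^2$ tends weakly to $1/4$. Also $\Omega e_1=(\cos\vartheta,-\sin\vartheta)$ with $\vartheta=\beta(L-x)/4$. Therefore
\begin{equation}\label{limit}
h^2\re Q(w,Jw)\longrightarrow-\frac\beta2+\frac{\delta-g}4\int_0^L\cos\vartheta\sin\vartheta\,dx=-\frac{\Xi}{2\beta}.
\end{equation}

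\emph{Step 3: $\Xi\neq0$.} If $N$ is unbounded, Theorem \ref{tools}(a) gives $k\to\infty$ and admissible $w\ne0$ with $\cR(w)=o(\|w\|)$. By \eqref{shape}, $\|w\|\lesssim|\zeta|+h\cR(w)$. One may thus normalize $|\zeta|=1$, and then $\cR(w)\to0$. By \eqref{tip}, $\cos kL\to0$ and $\zeta_2\to0$. After multiplication by unimodular constants, $\zeta\to e_1$, so \eqref{limit} applies. But $\re(w,Jw)=0$, and \eqref{green} gives
\[
\re Q(w,Jw)=\re\big[(f,Jw)+s_2(w)\bar w_1(L)\big]=o(k^2).
\]
This contradicts $\Xi\ne0$.

\emph{Step 4: $\Xi=0$.} For large even $n$ and $|kL-\sigma_n|\le\pi/4$, consider
\[
\cL w=k^4w,\qquad w\in V,\qquad s(w)=0,\qquad w(L)=e_1 .
\]
These are eight conditions on an eight-dimensional solution space. By \eqref{tip} and \eqref{shape}, the homogeneous problem has only the zero solution. So there is a unique solution, which is real and continuous in $k$. It has $\zeta=e_1/\sin kL+O(h)$ and $h^2m_1(w)=\cot kL+O(h)$.

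Choose $k$ with $m_1(w)=0$. As $n\to\infty$, one has $\cos kL\to0$ and $\zeta\to e_1$. By \eqref{green} and \eqref{limit},
\[
-m_2(w)w_1'(L)=Q(w,Jw)=o(k^2).
\]
Since $|w_1'(L)|\asymp k$, it follows that $m_2(w)=o(k)$.

Suppose that $N$ is bounded, and take $\psi$ as in \eqref{dual}. Then $\|\psi\|\lesssim h^2$ and $|s(\psi)|\lesssim1$. Estimate \eqref{shape} for $\psi$ gives $\|\psi\|_k\lesssim h^2$, so $|\psi'(L)|\lesssim h$. Now \eqref{dual} yields $\|w\|^2=m_2(w)\psi_2'(L)\to0$, which contradicts $\|w\|\asymp1$.
\end{proof}

\section{Stability and Decay Rates}
The next theorem shows that the stability assertion of \cite{src} holds generically but has exceptions. Propagating a spectral property along analytic paths, as in the proof of (a), is a known device; see for example \cite{privat}.

\begin{theorem}\label{hidden}
Let $\beta\ne0$, that is, $E\ne2F$.

(a) Fix $A,B,C,E,F,G$. For every $D>0$ outside a countable set, there is no hidden mode for all but countably many $L>0$.

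(b) Fix $A,C,D,E,F,G,L$. The values of $B$ for which a hidden mode exists are dense in $(0,AC/a)$. For these values the closed loop is not asymptotically stable for any gain.
\end{theorem}
\begin{proof}
(a) After rescaling to $(0,1)$, the modes are the eigenfunctions, for the weight $M$, of the form
\[
Q_{L,\mu}(w,w)=\int_0^1\big(|w''|^2+2\beta L\re(w_1''\bar w_2')+\mu|w_2'|^2+gL^2|w_1'-\rho Lw_2|^2\big)dx
\]
with $\mu=\delta L^2$. This form is closed and semibounded on $V$, now taken over $(0,1)$, for all $(L,\mu)\in\mathbb R^2$. Call $(L,\mu)$ \emph{bad} if some eigenfunction has $w_2(1)=0$.

\emph{Step 1: a dichotomy.} Along a polynomial curve $\mu=\mu(L)$, the forms define a self-adjoint holomorphic family of type (B) with compact resolvent. Such a family has eigenvalues $\lambda_j(L)$ and a complete orthonormal system of eigenfunctions $w^j(L)$ that are analytic on $\mathbb R$ \cite[Ch.~VII, Theorem 3.9 and Remark 4.22]{kato}. The resolvent is analytic as a map from $L^2$ to $V$. Hence the $w^j$ are analytic in $V$, and their tip values $c_j(L)=w^j_2|_{x=1}$ are analytic.

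At a bad point, either some $c_j$ vanishes or two eigenvalues coincide. Suppose that the curve has uncountably many bad points. Then either $c_j\equiv0$ for some $j$, or no $c_j$ vanishes identically and $\lambda_i\equiv\lambda_j$ for some $i\ne j$. Take $w=w^j$ in the first case and $w=c_jw^i-c_iw^j$ in the second. Near any $L_0$, division by a power of $L-L_0$ makes $w$ an analytic family of nonzero eigenfunctions with $w_2(1)=0$. In particular, every point of the curve is bad.

\emph{Step 2: horizontal lines.} Suppose that a line with constant $\mu>0$ has uncountably many bad points. Take the family of Step 1 near $L_0=0$, and let $\lambda$ be its eigenvalue at $L=0$. There the components decouple, and
\[
w_2''''-\mu w_2''=\theta^4\lambda w_2,\qquad w_2(1)=w_2''(1)=0,\qquad w_2'''(1)=\mu w_2'(1).
\]
The quantity $2\re(w_2'''\bar w_2')-|w_2''|^2-\mu|w_2'|^2-\theta^4\lambda|w_2|^2$ is constant in $x$. It equals $-|w_2''(0)|^2$ at $0$ and $\mu|w_2'(1)|^2$ at $1$. So all Cauchy data at $1$ vanish, and $w_2=0$.

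Thus $\varphi=w_1$ is a clamped-free eigenfunction of $\partial_x^4$ with eigenvalue $\lambda>0$. One has $\varphi'(1)\ne0$. Otherwise $\varphi$ would be a multiple of $\cosh(\lambda^{1/4}(1-x))+\cos(\lambda^{1/4}(1-x))$, which does not vanish at $0$. Normalize $\varphi'(1)=1$. There are only countably many such pairs $(\lambda,\varphi)$.

Test the eigenvalue equation with $(0,\chi)\in V$ and differentiate at $L=0$. The clamped function $\psi=\partial_Lw_2|_{L=0}$ satisfies $\psi(1)=0$ and
\begin{equation}\label{first}
(\psi'',\chi'')+\mu(\psi',\chi')-\theta^4\lambda(\psi,\chi)=-\beta(\varphi'',\chi')\qquad\text{for all }(0,\chi)\in V.
\end{equation}
Fix $(\lambda,\varphi)$. Problem \eqref{first} is coercive for large $\mu$. By the analytic Fredholm theorem, it has a unique clamped solution $\psi_\mu$ for $\mu$ outside a discrete subset of $\mathbb C$, and $\psi_\mu(1)$ is meromorphic in $\mu$.

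Taking $\chi=\psi_\mu$ shows that $\|\psi_\mu'\|=O(\mu^{-1})$ and $\|\psi_\mu''\|=O(\mu^{-1/2})$ as $\mu\to+\infty$. The functions $\chi'$ are dense in $L^2$, so \eqref{first} gives $\mu\psi_\mu'\rightharpoonup-\beta\varphi''$. Integration over $(0,1)$ yields $\mu\psi_\mu(1)\to-\beta\ne0$. Hence $\psi_\mu(1)$ has only countably many zeros. The supposition of this step can therefore hold for only countably many $\mu>0$.

\emph{Step 3: conclusion.} Fix $\mu_0>0$ whose line has only countably many bad points. If the parabola $\mu=\delta L^2$ has uncountably many bad points, then $(\sqrt{\mu_0/\delta},\mu_0)$ is bad by Step 1. This happens for only countably many $\delta>0$, and hence for only countably many $D$.

(b) Varying $B$ in $(0,AC/a)$ moves $\theta$ through $(0,1)$ and leaves the other parameters in \eqref{par} fixed. Take any nondegenerate compact interval in $(0,1)$. For large $n$ it contains points $\theta_\pm$ with $(-1)^n\sin\theta_\pm\sigma_n=\pm1$.

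Regard $U$ and $W$ as continuous functions of $(\theta,\varepsilon)$ on the rectangle where $\theta$ lies between $\theta_-$ and $\theta_+$ and $|\varepsilon|\le1/n$. By \eqref{U}, $U$ has opposite signs on the sides $\varepsilon=\pm1/n$. On the other two sides $\Delta_n=\theta_\pm^2\mp1+O(1/n)$, so $W$ has opposite signs there by \eqref{W}. By the Poincar\'e--Miranda theorem, $U$ and $W$ have a common zero. At that point $m_1(w^*)=\ell_+(w^*)=\ell_-(w^*)=0$, so $w^*$ is a hidden mode.
\end{proof}

A number $\theta$ is of \emph{Roth type} if, for each $\epsilon>0$, there is $c_\epsilon>0$ with $\dist(q\theta,\mathbb Z)\ge c_\epsilon q^{-1-\epsilon}$ for all integers $q\ge1$. Almost every real number has this property, and so does every irrational real algebraic number \cite{roth}. The main result can now be stated.

\begin{theorem}\label{main}
Suppose that the closed loop is asymptotically stable, that is, it has no hidden mode.

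(a) It is exponentially stable if and only if $\beta\ne0$ and either $\theta\in\{3,5,7,\dots\}$, or $\theta=1$ and $\Xi\ne0$.

(b) Let $\beta\ne0$, and let $\theta$ not be an odd integer. If $\theta>1$ or $\theta$ is rational, then $\Phi(t)\asymp t^{-2}$ as $t\to\infty$.

(c) If $\beta\ne0$ and $\theta<1$ is irrational, then $\limsup_{t\to\infty}t\,\Phi(t)>0$.

(d) Fix $A,\dots,G$ such that $\beta\neq0$, $\nu\ne0$, and $\theta<1$ is of Roth type. For every asymptotically stable length $L$ outside a set of measure zero, and every $\epsilon>0$,
\[
t^{-1-\epsilon}\lesssim\Phi(t)\lesssim t^{-1+\epsilon}\qquad(t\to\infty).
\]
\end{theorem}
\begin{proof}
(a) First let $\beta=0$. Take a normalized eigenfunction $\varphi$ of the scalar form $\|\varphi''\|^2+g\|\varphi'\|^2$, clamped at $0$, with a large eigenvalue $\omega^2$. For $w=(\varphi,0)$, the state $X=(w,i\omega w)$ lies in $D(\cA)$ and $\|X\|\asymp\omega$. By interpolation, $\|(i\omega-\cA)X\|\lesssim\|\varphi'\|\lesssim\omega^{1/2}$. So $N$ is unbounded.

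Now let $\beta\ne0$. Odd integers $\theta$ are covered by Theorems \ref{res}(b) and \ref{equal}. If $\theta$ is an even integer, then $|\cos\theta\sigma_n|=1$. If $\theta$ is not an integer, then $|\cos\theta\sigma_n|+|\cos\theta\sigma_{n+1}|\ge|\sin\theta\pi|>0$. In both cases Theorem \ref{res}(c) gives, for at least one of any two consecutive large $n$,
\begin{equation}\label{low}
N(\omega_n)\gtrsim n^2,\qquad\omega_n\asymp n^2 .
\end{equation}
Thus $N$ is unbounded.

(b) If $\theta>1$, then $|\Delta_n|\ge\theta^2-1$. If $\theta<1$ is rational, then $2\sin\theta\sigma_n$ takes finitely many values, all of them algebraic integers. None equals $\pm2\theta^2$. Indeed, a rational algebraic integer is an integer, and this would force $\theta^2=1/2$. So $\liminf|\Delta_n|>0$ in both cases.

Theorem \ref{res}(a) gives $N(\omega)\lesssim\omega$, and hence $\Phi(t)\lesssim t^{-2}$. For large $t$, \eqref{low} provides $\omega_n\asymp t$ with $N(\omega_n)>2t$. Theorem \ref{tools}(c) then gives $\Phi(t)\gtrsim t^{-2}$.

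(c) Let $\gamma=\arcsin\theta^2\in(0,\pi/2)$. Let $p/q$ be a continued fraction convergent of $\theta$ with $q$ large. Since $|\theta-p/q|<q^{-2}$ and $p,q$ are coprime, every real number is within $2/q$, modulo $1$, of some $j\theta$ with $q\le j<2q$. Choose such a $j$ for the number $\gamma/(2\pi)-\theta/4$, and put $n=2j$. Then $\theta\sigma_n=\gamma+O(1/q)$ modulo $2\pi$.

Consequently $\Delta_n=O(1/q)$, and $\cos\theta\sigma_n$ stays away from zero. Theorem \ref{res}(c) gives $\omega_n\asymp q^2$ with $N(\omega_n)\gtrsim q^4$. By Theorem \ref{tools}(c), there is $c>0$ such that
\begin{equation}\label{conv}
\Phi(t)\gtrsim q^{-4}\qquad\text{for }1\le t\le cq^4 .
\end{equation}
Taking $t=cq^4$ proves (c).

(d) Let $0<\epsilon<1$. Successive convergent denominators $q<q'$ satisfy $q'\le1/\dist(q\theta,\mathbb Z)\lesssim q^{1+\epsilon}$. Apply \eqref{conv} with the least denominator $q$ such that $cq^4\ge t$. This gives the lower bound, for every stable length.

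For the upper bound let $\Lambda=\{\gamma,-\gamma\}+\pi\mathbb Z$. By \eqref{Delta},
\[
2|\Delta_n|\ge|\sin^2\gamma-\sin^2x_n|=|\sin(x_n-\gamma)\sin(x_n+\gamma)|\gtrsim\dist(x_n,\Lambda).
\]
Fix a compact interval $I\subset(0,\infty)$ and let $I_n=\{L\in I:\dist(x_n,\Lambda)<n^{-1-\epsilon}\}$. Since $\nu\ne0$, one has $|\partial_Lx_n|\asymp1/n$ on $I$. So $I_n$ has measure $O(n^{-\epsilon})$. Moreover, $I_n$ is empty unless $\theta\sigma_n$ is within $O(1/n)$ of $\gamma+\pi\mathbb Z$ or of $-\gamma+\pi\mathbb Z$.

Suppose that two indices $n<n'$ in $[2^j,2^{j+1})$ satisfy this last condition with the same sign. Then $\dist((n'-n)\theta,\mathbb Z)\lesssim2^{-j}$, and the Roth condition forces $n'-n\gtrsim2^{j(1-\epsilon/2)}$. Hence only $O(2^{j\epsilon/2})$ of the sets $I_n$ in this range are nonempty, and
\[
\sum_n|I_n|\lesssim\sum_j2^{-j\epsilon/2}<\infty .
\]
By the Borel--Cantelli lemma, for almost every $L\in I$ one has $|\Delta_n|\gtrsim n^{-1-\epsilon}$ for all large $n$. If such a length is stable, Theorem \ref{res}(a) gives $N(\omega)\lesssim\omega^{2+\epsilon}$. Thus $\Phi(t)\lesssim t^{-2/(2+\epsilon)}\le t^{-1+\epsilon}$. Countably many choices of $\epsilon$ and $I$ complete the proof.
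\end{proof}

The irrational case occurs for a natural choice of material. Suppose that the two layers have the same density, shear modulus and material length scales $l_0,l_1,l_2$. The constitutive formulas of \cite{src} then give
\[
\theta^4=\frac{l_2^2/4+8l_1^2/15}{2l_0^2+4l_1^2/5}.
\]
For $l_0=l_1=l_2$ one has $\beta\ne0$ and $\theta=(47/168)^{1/4}$, an irrational algebraic number below $1$. For such a beam, no choice of length or gain gives a uniform energy decay rate $o(t^{-1})$ on bounded subsets of $D(\cA)$.

\section{Conclusion}
For $E\ne2F$, the piezoelectric feedback of \cite{src} was shown to stabilize almost every strain gradient Timoshenko micro-cantilever, although undamped modes exist for a dense set of ratios $\theta<1$. Among the stable beams, the exponentially stable ones were identified for all positive coefficients. The optimal energy rates $t^{-2}$ and $t^{-1+o(1)}$ were obtained under the assumptions of Theorem \ref{main}(b) and (d). None of these criteria depends on the size of the gain. The exact non-exponential rate was not determined when $E=2F$, when $\theta=1$ and $\Xi=0$, or for the irrational ratios $\theta<1$ and lengths not covered by Theorem \ref{main}(d).

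\end{document}
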